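# Matching Bounds on the Amount of Data Required for Reliable Recognition of Piecewise Algebraic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common verification test accepts a pose when at least $k$ edge points lie within distance $\Delta$ of the hypothesized boundary. Lindenbaum found a value of $k$ that suffices to exclude all false affine poses. For piecewise algebraic boundaries, we determine the false alarm probability of this test up to a constant factor and an additive term $\Delta^A$, with $A$ as large as desired. We assume independent features, bounded saliency, a compact set of invertible poses, small $\Delta$, and an expected count per hypothesis of at least a constant times $\log(1/\Delta)$. The scene and the set of false poses are otherwise arbitrary. The answer is the value of a deterministic covering problem over partial matches. A corresponding upper bound holds for every compact boundary, and removes the $\log N$ term, $N$ being the number of features, from Lindenbaum's bound. When the expected count is of order $\log(1/\Delta)$ and the allowed error probability is small and fixed, we find the optimal $k$ in uniform clutter to within a bounded number of features for several classes of shapes.

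**Index Terms**—Object recognition, localization, false alarms, scan statistics, performance analysis.

## 1 INTRODUCTION

A recognition system that proposes a pose for an object must decide whether the image supports it. The usual test counts the edge points near the proposed boundary and compares the count with a threshold. A low threshold admits accidental matches, and a high one rejects objects that are present. It is therefore important to know the lowest threshold that is safe.

Grimson and Huttenlocher [2] studied accidental matches in clutter. Lindenbaum [1] treated clutter and similar objects together. His main theorem gives a threshold at which, with prescribed confidence, no false affine pose passes the test. It multiplies the size of a cover of the poses by a tail bound for the worst one. His necessary threshold comes from a single pose, and a gap remains between the two.

Several lines of work in probability bear on this gap. Talagrand [3] obtained sharp polynomial factors in tail bounds for classes of polynomial entropy, but these describe the worst class and not a given scene. Alm [4], Siegmund and Yakir [5], Chan [6], and Penrose [7] gave precise approximations and limit theorems for scan statistics. In particular, Chan found exact tail asymptotics for translates of a fixed window in a homogeneous Poisson field. For general classes, Park and Pham [8] and Pham [9] showed that suitable union bounds locate the maximal count up to a constant factor, and Liu [10] characterized Gaussian maxima to the same accuracy. In our problem, a constant factor in the count corresponds to at least a power of $\Delta$ in the probability.

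Here we determine the *probability* up to a constant factor and an additive $\Delta^A$, uniformly over scenes and sets of false poses. This requires a piecewise algebraic boundary and the assumptions of Section 2. Two features of the answer are absent from the earlier bound. Poses must be covered at a resolution that depends on how unlikely their counts are. Also, the cover must contain partial matches, because a pose can slide along a straight or conic arc while keeping the features on it.

The proofs borrow several ideas. Enclosing covers come from [1]. Cells whose size is inverse to the tail exponent, and the separate treatment of near and distant pairs, are classical [3], [11]. The duality between covers and spread measures is used as in the theory of expectation thresholds [12], [13]. The role of subsets of parts is known from the nonhierarchical random energy model of Bolthausen and Kistler [14].

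Section 2 describes the model. Section 3 states the main theorem and proves its upper bound, and Section 4 proves the lower bound. Section 5 derives explicit thresholds.

## 2 MODELING THE SCENE AND THE VERIFICATION TEST

### 2.1 The Data

The image is the unit square. The feature set $S$ consists of $N$ independent points with law $P$. The density $f$ of $P$ satisfies $f_c\le f\le sf_c$ on the image, for some $f_c>0$ and a fixed saliency bound $s$.

This includes the mixed data model of [1], with any number of objects in any arrangement. We do not need its assumption that different objects do not cooperate in supporting a false pose.

### 2.2 The Hypotheses

Let the compact set $\Gamma$ be the boundary of the object $V$. A pose is an affine map $t$, regarded as a point of $\mathbb R^6$. The extended boundary $V_t^\Delta$ is the open $\Delta$-neighborhood of $t\Gamma$.

Fix a compact set $\mathcal K$ of invertible poses that place $\Gamma$ in the interior of the image. The false poses form an arbitrary set $T\subset\mathcal K$. We study

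$$P_{FA}(k)=\Pr\{\text{some }t\in T\text{ has }\#(S\cap V_t^\Delta)\ge k\}$$

and the least integer $k^*$ for which $P_{FA}(k^*)\le\delta$.

Write $|\cdot|$ for area, $\Gamma^\Delta$ for the $\Delta$-neighborhood of $\Gamma$, and

$$\Lambda=\log(1/\Delta),\qquad \lambda=N|\Gamma^\Delta|.$$

Thus $\lambda$ is the order of the expected count of one hypothesis. We fix $A\ge1$ and assume throughout that $\lambda\ge\Lambda/A$.

**DEFINITION 1.** *A simple closed curve $\Gamma$ is* piecewise algebraic *if $\Gamma=\Gamma_1\cup\dots\cup\Gamma_m$, where:*

- *each $\Gamma_i$ is a finite union of disjoint closed arcs, or is all of $\Gamma$;*
- *$\Gamma_i$ lies in the zero set of an irreducible real polynomial $q_i$, whose gradient does not vanish on $\Gamma_i$;*
- *the $q_i$ are pairwise nonproportional, and different $\Gamma_i$ meet only at endpoints of their arcs.*

Polygons and curves made of conic arcs are examples.

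The positive constants $c,C$ may change from line to line. They depend only on $\Gamma,\mathcal K,s,A$, and $\asymp$ means equality up to such constants.

## 3 ANALYSIS OF FALSE ALARMS IN LOCALIZATION

### 3.1 The Goal and the Main Result

Let $p$ bound $P(V_t^\Delta)$ on $T$. The effective similarity of [1] is such a bound. In our notation, [1, Theorem 1] gives the sufficient size

$$k\ge\frac{vNp+6\log(vN)+\log(1/\delta)+O(1)}{\log(1+v)}.\tag{1}$$

We therefore express our results through

$$\psi(\mu,n)=\min_{v>0}\frac{v\mu+n}{\log(1+v)}.$$

This function is concave and homogeneous of degree one. The value $\theta=\log(1+v)$ at the minimum is called the *tilt*. It satisfies

$$n=\mu(\theta e^\theta-e^\theta+1),\qquad \psi=\mu e^\theta,\qquad \partial_n\psi=\frac1\theta,\qquad \partial_\mu\psi=\frac{e^\theta-1}\theta\ge1.\tag{2}$$

We divide $V_t^\Delta$ into disjoint *parts* $E_1(t),\dots,E_m(t)$, and give each part a coordinate vector $\chi_i(t)$. Two descriptions are used.

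- The *whole-shape description* has $m=1$, $E_1(t)=V_t^\Delta$, and $\chi_1(t)=t/\Delta$.
- The *arcwise description* applies to piecewise algebraic boundaries. Here $E_i(t)$ is the $\Delta$-neighborhood of $t\Gamma_i$ with the earlier parts removed. Let $q_{i,t}$ be the coefficient vector of $q_i\circ t^{-1}$, scaled to unit length, and put
$$\chi_i(t)=\big(q_{i,t}/\Delta,\ \text{the endpoints of }t\Gamma_i,\ \lfloor t/c_0\rfloor\big).$$
The last entry, with $c_0$ a small constant, distinguishes different arcs having the same equation and endpoints.

Arcwise coordinates measure motion across an arc in units of $\Delta$, and motion along it in units of one.

**DEFINITION 2.** *A* match *is a pose $t\in T$ together with positive integer* levels *$n_1,\dots,n_m$ such that*

$$\sum_i\psi\big(NP(E_i(t)),n_i\big)\ge k.$$

*Its* labels *are the triples $(i,n_i,\lfloor n_i\chi_i(t)\rfloor)$. A* pattern *is a set of labels belonging to distinct parts. Its* cost *is the product of $\varphi(n)=n^{-1/2}e^{-n}$ over their levels, so the empty pattern costs one. Let $Q(k)$ be the infimum of the total cost of a family of patterns such that every match contains one of them.*

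The quantity $Q(k)$ depends only on the geometry and the expected counts. For the whole-shape description,

$$Q(k)=\min\Big\{1,\ \sum_{n\ge1}\varphi(n)\,\mathcal N_n(k)\Big\},\tag{3}$$

where $\mathcal N_n(k)$ counts the grid cubes of side $\Delta/n$ that contain a false pose with $\psi(NP(V_t^\Delta),n)\ge k$.

**THEOREM 1.** *Fix $\Gamma,\mathcal K,s,A$. There are $C$ and $\Delta_0>0$ such that the following hold for all $\Delta\le\Delta_0$, all $N$ with $\lambda\ge\Lambda/A$, all densities as in Section 2.1, all $T\subset\mathcal K$, and all $k$.*

*(a) For any compact $\Gamma$, with the whole-shape description,*
$$P_{FA}(k)\le C\,Q(k)+\Delta^A.$$

*(b) For piecewise algebraic $\Gamma$, with the arcwise description,*
$$C^{-1}Q(k)-\Delta^A\ \le\ P_{FA}(k)\ \le\ C\,Q(k)+\Delta^A.$$

In case (b), and for $\delta\ge2\Delta^A$, the condition $Q(k)\le\delta/(2C)$ is thus sufficient for confidence $1-\delta$, and $Q(k)\le2C\delta$ is necessary. Even a crude evaluation of (3) improves on (1).

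**COROLLARY 2.** *Under the assumptions of Theorem 1(a), and for $\Delta^A\le\delta<1$, it suffices that*

$$k\ge\psi\big(Np,\ 6\Lambda+\tfrac{11}2\log\Lambda+\log(1/\delta)+C\big).$$

**PROOF.** If $k=\psi(Np,I)$, no match has level below $I$. Since $\mathcal N_n\le C(n/\Delta)^6$, we get $Q(k)\le C\Delta^{-6}I^{11/2}e^{-I}$. Apply Theorem 1(a) with $A+1$ in place of $A$. □

We now prove the theorem, always taking $\Delta$ small. Put $n_*=\lceil(A+8)\Lambda\rceil$. In both descriptions, the poses in $\mathcal K$ carry at most $C(n/\Delta)^6$ labels of level $n$. Hence

$$\text{the single labels of level at least }n_*\text{ have total cost at most }\Delta^{A+1}.\tag{4}$$

### 3.2 False Alarm Due to a Particular Part

It is convenient to replace $S$ by a Poisson process $X$ of intensity $\nu$, a multiple of $P$. For a bounded function $F$ and an event $\mathcal E$,

$$\Pr(\mathcal E)=e^{\int(e^F-1)\,d\nu}\ \tilde{\mathbb E}\big[e^{-\int F\,dX};\mathcal E\big],\tag{5}$$

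where $\tilde{\mathbb E}$ refers to intensity $e^F\nu$.

**LEMMA 3.** *Let $\mu\asymp\lambda$ and $1\le n\le n_*+1$. The tilt satisfies $\theta\asymp\sqrt{n/\lambda}\le C$, and the following hold.*

*(i) If $Y$ is Poisson with mean at least $c\lambda$, and $\tau\asymp\theta$, then for every real $x$,*
$$\mathbb E[e^{-\tau(Y-x)};Y\ge x]\le C/\sqrt n.$$

*(ii) If $Y$ is Poisson with mean $\mu$, then $\Pr\{Y\ge\psi(\mu,n)\}\ge c\varphi(n)$, and for every real $R$,*
$$\Pr\{Y\ge\psi(\mu,n)-R\}\le C\varphi(n)e^{\theta R}.$$

**PROOF.** The estimate of $\theta$ follows from (2) and $n\le C\lambda$. In (i), every atom of $Y$ is at most $C/\sqrt\lambda$, and the geometric series sums to at most $C/\theta$.

Put $x=\psi(\mu,n)$. By (5), the last probability in (ii) equals

$$e^{-n+\theta R}\ \tilde{\mathbb E}\big[e^{-\theta(Y-x+R)};Y\ge x-R\big],$$

where $Y$ now has mean $x$. The upper bound follows from (i). For the lower bound, take $R=0$ and keep the first $\lceil1/\theta\rceil$ integers at or above $x$. They lie within $C\sqrt x$ of $x$, so each has probability at least $c/\sqrt x$, by Stirling's formula. □

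### 3.3 The Geometry of the Parts

A *bracket* for part $i$ on a set of poses is a pair of sets with $a^-\subset E_i(t)\subset a^+$ for all these poses. Its size is $|a^+\setminus a^-|$.

**LEMMA 4.** *Both descriptions have the following property.*

*(G1) $|E_i(t)|\asymp|\Gamma^\Delta|$. The poses carrying a given label of level $n\le n_*$ have nested partitions at stages $j=0,1,\dots$, the first being trivial. Stage $j$ has at most $C2^{Cj}$ classes, each with a bracket of size at most $C2^{-j}|\Gamma^\Delta|/n$.*

*In the arcwise description $|\Gamma^\Delta|\asymp\Delta$. Moreover, there is $\gamma>0$ such that the following hold for any part $E$ of any pose in $\mathcal K$, and for $\Delta^\gamma\le r\le1$.*

*(G2) The vectors $\chi_i(t)$ with $|E_i(t)\cap E|\ge r\Delta$ are covered by $Cr^{-C}$ unit cubes. If $r\le c$, those with $|E_i(t)\triangle E|\le r\Delta$ are covered by $C$ cubes of side $Cr$.*

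*(G3) For each $t$, at most one $i$ satisfies $|E_i(t)\cap E|\ge\Delta^{1+\gamma}$.*

**PROOF.** *Pose cubes.* By Kneser's inequality [15], the area of the $\rho$-neighborhood of a compact planar set, divided by $\rho^2$, is nonincreasing in $\rho$. Since $t(\Gamma^{\Delta/C})\subset V_t^\Delta\subset t(\Gamma^{C\Delta})$, this gives $|V_t^\Delta|\asymp|\Gamma^\Delta|$.

Within a pose cube of side $r\Delta$, where $r\le1$, the boundary moves by at most $Cr\Delta$. Its neighborhoods of radii $(1\pm Cr)\Delta$ then form a bracket of size at most $Cr|\Gamma^\Delta|$, again by Kneser's inequality. Dyadic subdivision proves (G1) for the whole shape. Applying the same construction to each $\Gamma_i$ gives brackets of size $Cr\Delta$ for the arcwise parts on pose cubes.

*Arcwise (G1).* The Łojasiewicz inequality [16] bounds the distance to the intersection of two compact semialgebraic sets by a constant times a positive power of the sum of the distances to them. So, for some $\gamma>0$, the neighborhoods of different $t\Gamma_i$ meet only within $C\Delta^\gamma$ of their endpoints. In particular,

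$$|E_i(t)|=2\Delta\,\mathrm{length}(t\Gamma_i)+O(\Delta^{1+\gamma}).$$

Consider the poses whose vectors $\chi_i$ lie in a half-open grid cube of side $r\in[\Delta^\gamma,1]$, and fix one of them, $t_0$. They are all within $Cc_0$ of $t_0$. For small $c_0$, the implicit function theorem shows that $t\Gamma_i$ is a normal graph of height $O(r\Delta)$ over the arcs of $t_0\Gamma_i$, each lengthened or shortened by $O(r)$. This gives a bracket of size $Cr\Delta$.

Subdivide the coordinate cube dyadically as long as $2^{-j}/n\ge\Delta^\gamma$. At later stages, intersect with dyadic pose cubes of side $2^{-j}\Delta/n$. At those stages $2^j\ge\Delta^{-\gamma/2}$, so there are at most $C2^{Cj}$ classes.

*A sublevel estimate.* If $g$ is a polynomial of degree at most $\deg q_i$ and is not a multiple of $q_i$, then

$$\mathrm{length}\{z\in\Gamma_i:\ |g(z)|\le\epsilon\,\mathrm{dist}(g,\mathbb Rq_i)\}\le C\epsilon^c.\tag{6}$$

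To see this, normalize the distance to one. By Bézout's theorem, $g$ does not vanish identically on any subarc. It is analytic along the arcs, so at each point some derivative is nonzero. By compactness in $g$ modulo $q_i$, the arcs split into boundedly many intervals, on each of which a derivative of bounded order is bounded away from zero. On an interval where $|F^{(d)}|\ge1$, the set $\{|F|\le\epsilon\}$ has length at most $C_d\epsilon^{1/d}$ [17]. This proves (6). Composing with a pose in $\mathcal K$ changes only the constants.

*Overlaps.* Write $E=E_{i'}(t')$ and $\eta=\min_\pm\|q_{i,t}\pm q_{i',t'}\|$. In estimating $\eta$, we may assume by symmetry that $\deg q_{i'}\le\deg q_i$.

If the overlap is at least $r\Delta$, a subset of $t\Gamma_i$ of length at least $cr$ lies within $2\Delta$ of $t'\Gamma_{i'}$. There $|q_{i',t'}|\le C\Delta$, so (6) gives

$$\eta\le C\Delta r^{-C}.$$

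The other coordinates are bounded, which proves the first assertion of (G2). Two polynomials of the same pose satisfy $\|q_{i,t}\pm q_{j,t}\|\ge c$. After decreasing $\gamma$, this also proves (G3).

*Symmetric differences.* Suppose that $|E_i(t)\triangle E|\le r\Delta$ with $r\le c$. The overlap is then at least $c\Delta$, so $\eta\le C\Delta$. Near $t\Gamma_i$, the zero set of $q_{i',t'}$ is a normal graph with slope $O(\eta)$ and height $h(z)$, where $|h(z)|\asymp|q_{i',t'}(z)|$.

Along the normal at a point $z$ away from the endpoints, $E$ misses a length at least $\min\{|h(z)|,\Delta\}-C\eta\Delta$ of $E_i(t)$. By (6), $|h|\ge c\eta$ on half of the length of $t\Gamma_i$. Integration gives $\eta\le Cr\Delta$.

Finally, suppose that an endpoint of $t\Gamma_i$ is farther than $C_1r$ from every endpoint of $t'\Gamma_{i'}$. Near that point, $t'\Gamma_{i'}$ contains either all or none of the nearby branch of its curve. In both cases the symmetric difference has area at least $cC_1r\Delta$, which is impossible for large $C_1$. So each endpoint is within $Cr$ of one of boundedly many given points. This completes (G2). □

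Beyond (4), the rest of the proof uses only (G1)–(G3).

### 3.4 False Alarm Due to a Pattern

In this subsection $\nu=NP$. A pattern *occurs* if some pose in $\mathcal K$ carries its labels and satisfies

$$X(E_i(t))\ge\psi\big(\nu(E_i(t)),n_i-1\big)$$

for each of its labels with $n_i\ge2$.

**LEMMA 5.** *A pattern with levels at most $n_*$ occurs with probability at most $C$ times its cost.*

**PROOF.** Discard the labels of level one, which changes the cost by a bounded factor. By (G1), the poses carrying the pattern split into boundedly many sets, on each of which every relevant part contains a fixed *core* $a_i$ with

$$\nu(a_i)\ge c\lambda,\qquad \nu(E_i(t)\setminus a_i)\le C\lambda/n_i.$$

Fix one such nonempty set. Its cores are disjoint, and $E_i(t)$ avoids the cores of the other parts. Let $\theta_i$ be the tilt of $(\nu(a_i),n_i-1)$.

We first bound the contribution from outside the core, dropping the index $i$. Let $U_j(t)$ be the intersection of the outer brackets of $t$ at stages $0,\dots,j$, with all cores removed. These sets decrease with $j$ and contain $E(t)\setminus a$. Since $\lambda/n\asymp\theta^{-2}$, we have $\nu(U_0)\le C\theta^{-2}$, and the excess measure of $U_j(t)$ over $E(t)\setminus a$ is at most $C2^{-j}\theta^{-2}$.

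Let $J\ge0$ be the least integer with $2^{-J}\le\theta$. Then $(X-\nu)(E(t)\setminus a)\le R$ for all $t$, where

$$R=\frac C\theta+\sum_{j=0}^JR_j,\qquad R_0=(X-\nu)(U_0),\qquad R_j=\max_t\,(\nu-X)(U_{j-1}(t)\setminus U_j(t)).$$

Take weights $\alpha_j$ proportional to $2^{-j/2}$ and summing to one. Then $m\theta/\alpha_j\le C$. For $|\tau|\le C$, we have $\log\mathbb Ee^{\tau(X-\nu)(U)}\le C\tau^2\nu(U)$. Summing over the classes at stage $j$ therefore gives $\mathbb Ee^{m\theta R_j/\alpha_j}\le C2^{Cj}$. By Hölder's inequality,

$$\mathbb Ee^{m\theta R}\le C\prod_j(C2^{Cj})^{\alpha_j}\le C.\tag{7}$$

Restore the indices, writing $R^{(i)}$ for the variable $R$ of part $i$. By (2), $\psi(\mu,n)-\mu$ increases with $\mu$. So occurrence implies

$$X(a_i)\ge\psi(\nu(a_i),n_i-1)-R^{(i)}\quad\text{for each }i.$$

The core counts are independent of each other and of all the $R^{(i)}$. By Lemma 3(ii), the probability is at most $C\prod_i\varphi(n_i)\,\mathbb E\prod_ie^{\theta_iR^{(i)}}$. The expectation is bounded, by Hölder's inequality and (7). □

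**PROOF (of the upper bounds in Theorem 1).** The process $X$ has at least $N$ points with probability at least $1/2$, and adding points preserves a false alarm. So $P_{FA}(k)$ is at most twice the false alarm probability for $X$.

By Lemma 5 and (4), with probability at least $1-C\Delta^{A+1}$ no single label of level $n_*$ occurs. Suppose this holds, and that a false pose $t$ has count at least $k$. Let $n_i$ be the least positive integer with $\psi(\nu(E_i(t)),n_i)\ge X(E_i(t))$. This defines a match with levels below $n_*$, and every pattern contained in it occurs. Hence some member of any covering family occurs. Sum Lemma 5 over that family. □

## 4 THE NECESSARY SUBSET SIZE

We now prove the lower bound in Theorem 1(b).

### 4.1 From Covers to Packings

A *packing* assigns nonnegative weights $y(w)$ to finitely many matches $w$. It must satisfy, for each pattern $\mathbf b$, that the total weight $y(\mathbf b)$ of the matches containing $\mathbf b$ is at most its cost $\varphi(\mathbf b)$. The total weight $Y$ of a packing is at most $Q(k)$, and in particular at most one.

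Conversely, the matches with levels at most $n_*$ have only finitely many label sets. By linear programming duality, they have a packing whose weight $Y$ equals the least cost of a fractional cover. Each match contains $2^m$ patterns, so the patterns of fractional weight at least $2^{-m}$ form a cover. Together with (4), this gives

$$Q(k)\le2^mY+\Delta^{A+1}.\tag{8}$$

Fix this packing. In this section, let $\nu=N'P$, where $N'=N-C_2\sqrt{N\Lambda}$. Choose $C_2$ so that $X$ has more than $N$ points with probability at most $\Delta^{A+1}$.

For a match $w$ with levels at most $n_*$, define the event

$$\mathcal E_w=\big\{X(E_i(t))\ge\psi(\nu(E_i(t)),n_i+1)\text{ for all }i\big\}.$$

Replacing $N$ by $N'$ lowers each value of $\psi$ by at most $C\sqrt{\lambda\Lambda\Delta}$. Raising a level by one increases it by at least $c\sqrt{\lambda/\Lambda}$, which is larger. So $\mathcal E_w$ implies a false alarm for $X$. The parts are disjoint, so Lemma 3 gives

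$$\Pr(\mathcal E_w)\asymp\prod_i\varphi(n_i).\tag{9}$$

### 4.2 Consistency with Two Hypotheses

Let $a$ and $a'$ be parts of two matches, with levels $n$ and $n'$. Put

$$\bar n=\max(n,n'),\qquad D=|a\triangle a'|/\Delta.$$

Call the parts *linked* if $|a\cap a'|>c_1\Delta/\bar n$, where $c_1$ is a small constant. By (G3), each part is linked to at most one part of the other match.

**LEMMA 6.** *For any two matches $w,w'$ with levels at most $n_*$,*

$$\frac{\Pr(\mathcal E_w\cap\mathcal E_{w'})}{\Pr(\mathcal E_w)\Pr(\mathcal E_{w'})}\le C\prod_{\text{linked pairs}}\frac{e^{-c|n-n'|-c\bar nD}}{\sqrt{\varphi(n)\varphi(n')}}.$$

**PROOF.** Index the $2m$ parts by $b$. Write $a_b,n_b,x_b,\theta_b$ for their sets, levels, required counts, and tilts.

In each linked pair, call the part of higher level a *leader*, breaking ties arbitrarily. Give it exponent $\alpha_b=3/4$ and give its partner exponent $1/4$. Every unlinked part is also a leader, with exponent one.

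Apply (5) with $F=\sum_b\alpha_b\theta_b1_{a_b}$. By (2), $\theta_bx_b=n_b+1+(e^{\theta_b}-1)\nu(a_b)$. Hence

$$\Pr(\mathcal E_w\cap\mathcal E_{w'})=\exp\Big(-\sum_b\alpha_b(n_b+1)+\int G\,d\nu\Big)\ \tilde{\mathbb E}\prod_be^{-\alpha_b\theta_b(X(a_b)-x_b)}1_{\{X(a_b)\ge x_b\}},$$

where

$$G=e^F-1-\sum_b\alpha_b(e^{\theta_b}-1)1_{a_b}.$$

In the expectation, bound the factors of the nonleaders by one. No two leaders are linked. For small $c_1$, each leader therefore has a region of measure at least $c\lambda$ that meets no other leader. Condition on the process outside these regions and apply Lemma 3(i) in each. The expectation is at most $C\prod_{\text{leaders}}n_b^{-1/2}$.

To estimate $G$, put $g_b=e^{\alpha_b\theta_b}-1-\alpha_b(e^{\theta_b}-1)$. This is zero for an unlinked part and at most $-c\theta_b^2$ for a linked part. A point lies in at most one part of each match, so there are three cases.

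- At a point of $a_b$ alone, $G=g_b$.
- At a point of both members of a linked pair, $G\le0$ by convexity.
- At a point of two parts not linked to each other, $G\le g_b+g_{b'}+C\theta_b\theta_{b'}$.

The extra term in the third case integrates to at most $C\theta_b\theta_{b'}\lambda/\bar n\le C$. It follows that

$$\int G\,d\nu\le C-c\sum_{\text{linked pairs}}\min(n,n')D.$$

Now divide by (9) for both matches. The unlinked parts cancel. A linked pair with $n\ge n'$ contributes at most

$$\frac{n^{-1/2}e^{-3n/4-n'/4-cn'D}}{\varphi(n)\varphi(n')}\le\frac{e^{-(n-n')/4-cn'D}}{\sqrt{\varphi(n)\varphi(n')}}.$$

Since $D\le C$, decreasing $c$ gives the stated form. □

For labels $b,b'$ of levels at most $n_*$, let $\kappa(b,b')$ be the supremum of $e^{-c|n-n'|-c\bar nD}$ over linked parts carrying these labels. Set it to zero if there are none. This kernel is symmetric.

**LEMMA 7.** *For every label $b$, we have $\sum_{b'}\kappa(b,b')\le C$.*

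**PROOF.** Let $b$ have level $n$. Fix a level $n'$ and an integer $R\ge1$. We claim that at most $C(R+|n-n'|)^C$ labels of level $n'$ can be linked to $b$ with $\bar nD\le R$.

Fix a part $a_0$ carrying $b$. By (G1), any such linked part $a'$ satisfies $|a'\triangle a_0|\le r\Delta$, where $r=(R+C)/n$. If $r\le c$, the second assertion of (G2) leaves at most $C(1+rn')^C$ labels. The claim follows because $n'/n\le1+|n-n'|$.

Otherwise, $\bar n\le C(R+|n-n'|)$. Use (G1) to divide the poses carrying $b$ into $C\bar n^C$ classes with brackets of size at most $c_1\Delta/(2\bar n)$, and choose a part from each class. Any linked part overlaps one of these by at least $c_1\Delta/(2\bar n)$. The first assertion of (G2) leaves at most $C\bar n^C$ labels, which proves the claim.

The required sum is thus at most

$$C\sum_{n'}\sum_{R\ge1}(R+|n-n'|)^Ce^{-c|n-n'|-c(R-1)}\le C.\qquad\square$$

### 4.3 Consistency with an Arbitrary False Hypothesis

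**PROOF (of the lower bound in Theorem 1).** Put

$$Z=\sum_wy(w)\,1_{\mathcal E_w}/\Pr(\mathcal E_w),$$

so that $\mathbb EZ=Y$. In the expansion of $\mathbb EZ^2$, group the pairs $(w,w')$ according to which of their parts are linked. There are boundedly many groups. By Lemma 6, each contributes at most

$$C\sum_{\mathbf b,\mathbf b'}\frac{y(\mathbf b)}{\sqrt{\varphi(\mathbf b)}}\ \frac{y(\mathbf b')}{\sqrt{\varphi(\mathbf b')}}\prod_{\text{linked pairs}}\kappa(b,b'),$$

where $\mathbf b$ and $\mathbf b'$ range over the patterns on the linked parts of $w$ and $w'$. This includes the case of empty patterns.

By Lemma 7, the product kernel has bounded row and column sums. Using $uu'\le(u^2+u'^2)/2$ and $y(\mathbf b)\le\varphi(\mathbf b)$, the contribution is at most

$$C\sum_{\mathbf b}\frac{y(\mathbf b)^2}{\varphi(\mathbf b)}+C\sum_{\mathbf b'}\frac{y(\mathbf b')^2}{\varphi(\mathbf b')}\le CY.$$

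The Cauchy–Schwarz inequality now gives $\Pr\{Z>0\}\ge cY$. If $Z>0$, then $X$ produces a false alarm. By the choice of $N'$, we get $P_{FA}(k)\ge cY-\Delta^{A+1}$. Together with (8), this proves the theorem. □

## 5 EXPLICIT THRESHOLDS

In this section, constants may also depend on the pose regions and lengths specified below. The constant $\delta_0>0$ is sufficiently small.

### 5.1 Failures Due to Clutter

Let $\mathrm{per}(t)$ be the length of $t\Gamma$. Fix $L>0$ and a set $O\subset\mathcal K$ that is open in $\mathbb R^6$. Put

$$T_L=\{t\in O:\mathrm{per}(t)\le L\},\qquad \mu=2\Delta LN.$$

For a set $B$ of parts, let $\rho(B)$ be the codimension of the affine subgroup that preserves each line $\mathbb Rq_i$, $i\in B$. Call a pose *stable* if $\rho(\{1,\dots,m\})=6$ and every nonempty proper $B$ carries a fraction less than $\rho(B)/6$ of its perimeter. There are two simple families of examples.

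- If $m=1$ and $\Gamma$ is not an ellipse, every pose is stable. A one-parameter affine group preserving a closed curve is conjugate to the rotations, so the curve would be an ellipse.
- A convex polygon is stable if each side is less than a third of the perimeter and each parallel pair of sides is less than half. Indeed, the ranks below six are 2 for a side, 3 for a parallel pair, 4 for any other pair, and 5 for a parallel pair with a third side. This covers all regular polygons with at least five sides.

**COROLLARY 8.** *Let $f$ be uniform, let $\Gamma$ be a rectifiable simple closed curve, and let $T=T_L$. Suppose that $\Lambda/A\le\lambda\le\Lambda^A$ and $\Lambda^{-A}\le\delta\le\delta_0$. Put*

$$k_c=\psi\big(\mu,\ 6\Lambda+5\log\Lambda-\tfrac12\log\mu+\log(1/\delta)\big).$$

*Then $k^*\le k_c+C\sqrt{\mu/\Lambda}$. If $\Gamma$ is piecewise algebraic and $O$ contains a stable pose of perimeter $L$, then*

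$$|k^*-k_c|\le C\sqrt{\mu/\Lambda}.$$

For $\mu\asymp\Lambda$, the error is a bounded number of features. By comparison, (1) has $3\log\Lambda+3\log\mu$ in place of $5\log\Lambda-\frac12\log\mu$.

**PROOF.** Let $k=\psi(\mu,I)$ with $I=(6+o(1))\Lambda$, and put

$$Q_0=\Delta^{-6}\Lambda^5\mu^{-1/2}e^{-I}.$$

A bounded change in $I$ changes $k$ by $O(\sqrt{\mu/\Lambda})$. So it suffices to show that $Q\le CQ_0$ for the whole-shape description, and that $Q\ge cQ_0$ for the arcwise description in the stable case, whenever $Q_0\le1$.

*Upper bound.* We have $|V_t^\Delta|\le2\Delta\,\mathrm{per}(t)+\pi\Delta^2$. Bounding $\psi$ by its tangent plane at $(\mu,I)$ shows that every match $(t,n)$ satisfies $n\ge I-1$ and

$$0\le L-\mathrm{per}(t)\le C(n-I+1)/\sqrt{\mu\Lambda}.$$

The perimeter is Lipschitz in $t$ and homogeneous of degree one in its linear part. Hence

$$\mathcal N_n\le C(n/\Delta)^6(n-I+2)/\sqrt{\mu\Lambda}.$$

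Summation in (3) gives $Q\le CQ_0$.

*Lower bound.* In a small fixed ball about the stable pose, take the points of a grid of step $\Delta/\Lambda$ that satisfy $0\le L-\mathrm{per}(t)\le(\mu\Lambda)^{-1/2}$. Their number is of order $(\Lambda/\Delta)^6(\mu\Lambda)^{-1/2}$.

For each of them, let $\mu_i$ be the expected counts of its parts and put $I_i=I\mu_i/\sum_j\mu_j$. Take all integer levels with

$$|n_i-I_i|\le\sqrt\Lambda,\qquad \sum_in_i=\lceil I\rceil+C_3.$$

There are of order $\Lambda^{(m-1)/2}$ choices.

By homogeneity, $\sum_i\psi(\mu_i,I_i)\ge k-C\sqrt{\mu/\Lambda}$, and all the pairs $(\mu_i,I_i)$ have the same tilt $\theta\asymp\sqrt{\Lambda/\mu}$. On passing from $I_i$ to $n_i$, the linear terms add at least $C_3/\theta$. The quadratic terms subtract at most $C/\theta$, since $|\partial_n^2\psi|\le C/(\theta\Lambda)$. For a large constant $C_3$, all these choices are therefore matches.

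Give each of them weight $c\prod_i\varphi(n_i)$. The total weight is of order $Q_0$, and is at most one for small $c$. It remains to check the nonempty patterns.

The orbit map $t\mapsto(q_{i,t})_{i\in B}$ has constant rank $\rho(B)$. Thus a full pattern is contained in boundedly many of our matches, and its constraint holds for small $c$. A pattern on a proper set $B$ is contained in at most $\Lambda^C\Delta^{\rho(B)-6}$ of them. Each has weight at most the cost of the pattern times $\exp(-\sum_{i\notin B}n_i)$. By stability, if the ball is small,

$$\sum_{i\notin B}n_i\ge(6-\rho(B)+c)\Lambda.$$

So these constraints hold too, and the weights form a packing. □

### 5.2 Failures Due to Clutter and Similarity Together

The bound (1) adds the margin needed for the many poses in clutter to the expected count of the most similar pose. For smooth shapes, the right operation is a maximum.

**COROLLARY 9.** *Let $\Gamma$ be piecewise algebraic with $m=1$, and not an ellipse. Let the scene follow the mixed data model with one object, an instance of $V$ whose pose is in $\mathcal K$. Suppose that $T\subset T_L$ contains all poses of $T_L$ near some fixed pose of perimeter $L$ in $O$, and put $p=\sup_TP(V_t^\Delta)$. If $\lambda\asymp\Lambda$ and $\delta\le\delta_0$ is fixed, then*

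$$\max\{Np,\,k_c\}-O(1)\ \le\ k^*\ \le\ \max\{Np+O(\sqrt\Lambda),\ k_c+O(1)\}.$$

**PROOF.** The background density is $1-O(\Delta)$, so the packing of Corollary 8 still applies. A single pose gives $k^*\ge Np-O(1)$, because a binomial median is within one of the mean. This proves the lower bound.

For the upper bound, take $k\ge k_c+C_4$. Divide $T$ according to the area $r\Delta$ of overlap with the true extended boundary. Let $r_0$ be a small constant.

- If $r\le1/\Lambda$, the expected count exceeds its value in uniform clutter by $O(1)$. The computation in Corollary 8 bounds the cost of these matches by $C\delta e^{-cC_4}$.
- If $1/\Lambda<r\le r_0$, the expected count is at most $k-c\Lambda$, so every match has level at least $c\Lambda$. By (G2), there are at most $C(\Lambda n)^C$ labels of level $n$. Their total cost tends to zero.
- If $r>r_0$, there are at most $Cn^C$ labels of level $n$. For $k\ge\psi(Np,J)$, their total cost is at most $C\sum_{n\ge J}n^Ce^{-n}$.

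Choose the constants $C_4$ and $J$ large, and use $\psi(Np,J)=Np+O(\sqrt\Lambda)$. □

**EXAMPLE 1.** Suppose that $Np/\Lambda\to x$ and $\mu/\Lambda\to x_c$. Optimizing a fixed $v$ in (1) gives $\psi(x,6)\Lambda$ to first order. The true threshold is asymptotic to

$$\max\{x,\ \psi(x_c,6)\}\,\Lambda,$$

which is smaller by a constant factor whenever $x>x_c$. If some false poses overlap the true one by a fixed fraction, the saliency can be chosen so that $x=\psi(x_c,6)$. The ratio of the two thresholds is then $\psi(x,6)/x$, which tends to infinity as $x_c\to0$.

### 5.3 A Shape with a Dominant Part

Partial matches can change even the leading term in uniform clutter.

**COROLLARY 10.** *Let $\Gamma$ be a rectangle that is not a square, let $f$ be uniform, and let $T=\mathcal K$ consist of the translations in a fixed small square. Let $\mu_1$ and $\mu_2$ be the expected counts on the long and the short pair of sides. If $\lambda\asymp\Lambda$ and $\delta\le\delta_0$ is fixed, then*

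$$k^*=\psi\big(\mu_1,\ \Lambda+\tfrac32\log\Lambda\big)+\psi\big(\mu_2,\ \Lambda-\tfrac12\log\Lambda\big)+O(1).$$

The version of (1) for translations [1, Corollary 6] gives $\psi(\mu_1+\mu_2,2\Lambda)$ to first order. This is larger by a constant factor, because the two pairs of sides have different tilts.

**PROOF.** Make the long sides horizontal, and use the two pairs as parts, assigning the corners to the first. For the translation $(x,y)$, take the coordinates $(x,y/\Delta)$ and $(x/\Delta,y)$.

Properties (G1)–(G3) hold with $\gamma=1/2$. Perpendicular sides overlap in area $O(\Delta^2)$. Parallel sides overlap only at offsets below $2\Delta$, and the symmetric difference is locally comparable to $\Delta$ times the coordinate difference. So the two-sided bound of Theorem 1(b) applies.

Put $I_1=\Lambda+\frac32\log\Lambda$ and $I_2=\Lambda-\frac12\log\Lambda$. For fixed $u\ge0$, let

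$$k=\psi(\mu_1,I_1+u)+\psi(\mu_2,I_2).$$

It suffices to show that $Q(k)\asymp e^{-u}$ for small $\Delta$, with constants independent of $u$. By (4), we may ignore levels above $n_*$.

Cover the matches with $n_1\ge I_1+u$ by their first label. There are at most $Cn_1^2/\Delta$ such labels of level $n_1$, so this costs at most $Ce^{-u}$.

Any other match has $n_1=I_1+u-j$ with $j>0$. The two tilts satisfy $\theta_2\ge(1+c)\theta_1$, so concavity forces $n_2\ge I_2+(1+c)j$. There are at most $Cn_1n_2/\Delta^2$ pairs of labels with these levels. Covering these matches by their full patterns costs at most

$$C\Lambda\Delta^{-2}e^{-I_1-I_2-u}\sum_je^{-cj}\le Ce^{-u}.$$

For the reverse inequality, take a grid of translations of step $\Delta/\Lambda$, with levels $n_1=\lceil I_1+u\rceil$ and $n_2=\lceil I_2\rceil$. Give each match weight $c\varphi(n_1)\varphi(n_2)$. A full pattern belongs to boundedly many of them, and a single label to at most $C/\Delta$. Since $\varphi(n_1)\le C\Delta$ and $\varphi(n_2)\le C\Delta$, this is a packing for small $c$. Its weight is of order $e^{-u}$. □

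## 6 DISCUSSION

Under the assumptions of Section 2, the false alarm probability for a piecewise algebraic shape is determined, up to a constant factor and an additive $\Delta^A$, by one covering problem. Every cover gives a sufficient threshold and every packing gives a necessary one, and the best choices agree to this accuracy. The corollaries exhibit two causes of the gap in [1]. Poses that resemble an object in the scene can be too few to require the full margin for clutter. In addition, a dominant part of the boundary can carry more of the count than its share of the degrees of freedom supports.

The results have limits. We have not computed the constants, and we claim no numerical improvement at a particular image size. For boundaries that are not piecewise algebraic, we prove only the upper bound. The theorem of [1] also covers unbounded saliency, singular poses, and expected counts far below $\log(1/\Delta)$, which are not treated here.
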